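# PRIVACY COSTS SLOTS: HOW MANY CLIENTS CAN ONE TIED EMBEDDING SERVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedTIE ties $D$ LoRA coordinates to $d$ trainable slots and chooses the ties through a private warm-up among $K$ clients. We ask how much of each client's squared gradient norm such an embedding can be guaranteed to keep. Suppose each client has $n$ records, and put $p=\min\{1,n^2\varepsilon^2/(D\log(1/\delta))\}$. In high dimension and with an untrusted server, the answer is, up to universal constants,

$$\frac dD+\min\Big\{p,\ \frac1K\log\Big(1+\frac{d}{1/p+\log D}\Big)\Big\}.$$

One Gaussian release per client attains this rate, and no interactive $(\varepsilon,\delta)$-private protocol exceeds it. Privacy therefore has two costs: it caps the gain over random tying at $p$, and it leaves only $pd$ effective slots. A trusted aggregator avoids the second cost. A warm-up that releases full noisy gradients can lose a further factor of $K/\log K$, whichever assignment rule follows it.

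## 1 INTRODUCTION

Parameter tying makes low-rank adaptation compact by letting many factor coordinates share one variable. Uni-LoRA (K. Li et al., 2025) draws the sharing pattern at random. FedTIE (Anonymous, 2027) spends part of its privacy budget on learning a signed pattern from client updates, and then freezes it. Its analysis splits the error of a private step into discarded signal, clipping bias and Gaussian noise. It gives no bound on the discarded signal, and its Appendix C.6 leaves the advantage of learned tying to experiment.

Random signs keep about a $d/D$ fraction of any gradient's energy. Doing better requires groups of coordinates that move together for many clients at once. Such groups become scarce as clients are added, and privacy limits what the server can learn about them. We determine how these two obstacles combine. Our contributions are the following:

- We give a warm-up in which each client spends its whole budget on one block of coordinates. Its guarantee holds for every client whose mean gradient is not small, with no assumption of similarity, sparsity or flatness.
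- We prove a matching bound for all interactive protocols. Its core is an inequality for product measures, which shows that a single slot can exploit only about a $p$ fraction of the coordinates.
- We find the exact orders for full noisy gradients and for a trusted aggregator. The three rates are polynomially separated.

## 2 RELATED WORK

**Learned Sharing and Quantization.** A tied embedding is a normalized CountSketch. Y. Li et al. (2023) show that learned bucket positions can beat random ones on structured inputs, without privacy. Choosing the ties is also a signed clustering problem on the rows of the gradient matrix. Bhattacharya et al. (2017) use geometric scales to show that reducing the $k$-means cost can require a logarithmic factor in the number of centers. Our $\log D$ term has the same origin. Our assignment step adapts unbiased quantization with Gaussian codebooks (Gandikota et al., 2019). Combining that technique with the Gaussian mechanism gives only the smallest of our three rates.

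**Limits of Private Estimation.** Chen et al. (2023) preselect coordinates to save communication in private mean estimation. We give different clients different blocks, so that they do not compete for a coordinate. Z. Li et al. (2022) cluster vertically partitioned data whose rows are individuals. Our rows are parameters, and one record affects all of them. Separations between two-party and central privacy go back to McGregor et al. (2010).

Feldman et al. (2026) bound the mutual information leaked about thresholded Gaussian samples, and use a log-Sobolev argument for a related PCA model. We use their sample distribution and a similar score argument. Average information is insufficient here, because a few clients could then leak everything. We therefore bound approximate max-information (Dwork et al., 2015), for which Rogers et al. (2016) treat independent records. The factor $\log(1/\delta)$ comes from the replication device of Steinke & Ullman (2016). We know of no earlier tight bound for privately selected ties.

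## 3 METHOD

### 3.1 PRELIMINARIES AND MOTIVATION

**Tied embeddings.** Partition $[D]$ into nonempty slots $G_1,\dots,G_d$ and choose signs $\sigma_i$. Set $P_{ij}=\sigma_i/\sqrt{|G_j|}$ for $i\in G_j$, and zero otherwise. Then $P^\top P=I_d$, and the signal discarded from a gradient $g$ is $\|g\|^2-\|P^\top g\|^2$. Unmarked norms are Euclidean or Frobenius. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Retention.** Client $k$ holds per-example gradients $x_{k,1},\dots,x_{k,n}$ in the unit ball of $\mathbb R^D$, with mean $g_k$. Neighboring datasets differ by replacing one record. The *retention* of a randomized procedure that outputs $P$ is

$$\inf\ \mathbb E\|P^\top g_k\|^2,$$

where the infimum runs over all datasets and all clients with $\|g_k\|\ge1/2$.

**Three kinds of warm-up.** Put $v=4\sqrt{\log(1/\delta)}/(n\varepsilon)$, so that $1+v^2D\asymp1/p$. In the parameter range of Section 4.1, adding $\mathcal N(0,C_{\rm w}^2v^2I)$ to a mean of $n$ vectors clipped to norm $C_{\rm w}$ is $(\varepsilon,\delta)$-private (Dwork & Roth, 2014, Theorem A.1). We write $\mathcal R_{\rm dense}\le\mathcal R_{\rm fed}\le\mathcal R_{\rm cen}$ for the supremum of retention over the following classes.

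- *Dense:* each client releases $g_k+\mathcal N(0,v^2I_D)$, and the server applies any assignment rule.
- *Federated:* the parties exchange finitely many public messages. Each depends on the sender's data, its randomness and earlier messages. The transcript is $(\varepsilon,\delta)$-private and determines $P$.
- *Central:* any $(\varepsilon,\delta)$-private algorithm computes $P$ from all the data.

**Why clients should report less.** Informally, a dense release describes every coordinate with signal-to-noise ratio $p$, so the server spends its slots mostly on noise. The same budget describes a $p$ fraction of the coordinates with constant signal-to-noise ratio. Each of the resulting $1/p$ blocks needs its own slots, which leaves $pd$ slots per block.

### 3.2 BLOCK WARM-UP

The procedure takes an integer $b\ge1$, magnitude limits $\alpha\ge1$ and $\beta\ge2$, and an energy level $\gamma\in(0,1]$.

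1. The server places each coordinate independently and uniformly in one of $b$ blocks. Client $k$ receives block $k\bmod b$, denoted $S(k)$.
2. With $C_{\rm w}=6/(\gamma\sqrt b)$, client $k$ releases
$$Y_k=\frac1n\sum_{t=1}^n\operatorname{clip}_{C_{\rm w}}\big(x_{k,t}|_{S(k)}\big)+\mathcal N\big(0,C_{\rm w}^2v^2I_{S(k)}\big).$$
3. The server chooses $y_k$ to maximize $\langle y,Y_k\rangle$ over
$$\mathcal K_k=\Big\{y\in\mathbb R^{S(k)}:\ \|y\|\le1,\ \|y\|_1\le\sqrt{8D/(\alpha b)},\ \|y\|_\infty\le\sqrt{b\beta/D}\Big\}.$$
4. The server ties coordinates that share a block, a dyadic profile norm and a best-matching Gaussian codeword. Appendix A gives the rule. Its parameters here are $B=\min\{b,K\}$, $\tau^2=b\lceil K/b\rceil/D$ and $\ell=1+\lceil\log_2\sqrt\beta\rceil$.

Only Step 2 touches the data, so the transcript is $(\varepsilon,\delta)$-private.

### 3.3 CHOOSING THE SCALE

Large gradient entries are easier to detect and need fewer blocks. The server does not know which magnitudes matter, so it draws a scale at random. For a large universal constant $C_0$, define

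$$\alpha_0=1,\qquad \alpha_j=\big(2+\sqrt{pd}\big)^{(5/4)^{j-1}}\ \ (j\ge1),\qquad b_j=\big\lceil C_0\alpha_j^{-2/3}/p\big\rceil .$$

Let $J$ be the first index with $b_J=1$. For $j<J$, set $\beta_j=\alpha_{j+1}$ and $\omega_j=(j+2)^{-2}$. Set $\beta_J=9D$ and $\omega_J=1-\sum_{j<J}\omega_j\ge1/3$.

With probability $1/2$, the server outputs a balanced partition with independent uniform signs. Otherwise it draws $j$ with probability $\omega_j$ and runs the block warm-up with $(b,\alpha,\beta,\gamma)=(b_j,\alpha_j,\beta_j,\omega_j/8)$.

### 3.4 COMPLEXITY ANALYSIS

Each client uploads one message of expected length $D/b$. The server solves one convex program per client and uses $O(DKd)$ arithmetic operations for the assignment. The output is an ordinary tied embedding, so FedTIE's main stage can use it unchanged.

## 4 RESULTS

### 4.1 SETUP

Throughout, we assume

$$2\le d\le D,\qquad K\le\min\{\sqrt D,\ p^2D\},\qquad 0<\varepsilon<1,\qquad 0<\delta\le(nD)^{-3},\qquad n\ge\frac{\log(1/\delta)}{\varepsilon}.\tag{1}$$

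### 4.2 MAIN RESULTS

**Theorem 1 (Retention with an untrusted server).** *Under Eq. 1,*

$$\mathcal R_{\rm fed}\asymp\frac dD+\min\Big\{p,\ \frac1K\log\Big(1+\frac d{1/p+\log D}\Big)\Big\}.$$

*The procedure of Section 3.3 attains this order.*

Appendix B proves the guarantee and Appendix C proves the converse. Extra warm-up rounds thus improve worst-case retention by at most a constant factor. Moreover, for a universal $c>0$, guaranteeing retention $\lambda$ requires

$$d\ge c\lambda D\qquad\text{or}\qquad d\ge(1/p+\log D)\,(e^{c\lambda K}-1).$$

The first alternative is the cost of random tying. The second is exponential in the number of clients.

### 4.3 COMPARISON OF WARM-UPS

**Theorem 2 (Three rates).** *Under Eq. 1 and $d\ge\log^2D$, the optimal retentions have the orders in the middle column below.*

| Warm-up | Optimal retention | At $D=K^4$, $d\asymp\sqrt K$, $p\asymp1/K$ |
|---|---|---|
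| Dense | $d/D+p\min\{1,\ (\log d)/K\}$ | $K^{-2}\log K$ |
| Federated | $d/D+\min\{p,\ \log(1+pd)/K\}$ | $K^{-3/2}$ |
| Central | $d/D+\min\{p,\ (\log d)/K\}$ | $K^{-1}$ |

The proof is in Appendix D. If the example is changed to $d=K$, the federated rate becomes $1/K$ and exceeds the dense rate by a factor of order $K/\log K$. All three orders agree when $K\lesssim\log d$. FedTIE's GLUE experiments use $K=3$ and $d=46{,}080$, so they do not reach the range where the rates separate.

**Scope of the guarantee.** The results concern each client's own gradient at one model state, in expectation over the warm-up. They do not establish final task accuracy. We have not optimized the constants or determined the dependence on the signal threshold $1/2$. The dense class models the first-moment part of FedTIE's warm-up. Its actual warm-up also moves the model and releases nonlinear statistics, so the dense upper bound does not apply to it verbatim.

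## 5 CONCLUSION

We determined the order of the signal that a privately selected tied embedding can guarantee to each client. An optimal warm-up assigns clients to blocks before clipping and adding noise. The slots lost by this division cannot be recovered through interaction, although a trusted aggregator avoids the loss. The range $K>p^2D$ and guarantees along a full training trajectory remain open.

## A ANALYSIS OF THE ASSIGNMENT RULE

For a fixed $g$ and any random $w\in\operatorname{range}(P)$, Cauchy–Schwarz gives

$$\mathbb E\|P^\top g\|^2\ge\frac{(\mathbb E\langle w,g\rangle)^2}{\mathbb E\|w\|^2}.\tag{2}$$

It therefore suffices to place a short unbiased copy of each report in the range of $P$.

**Lemma 1 (Unbiased tying).** *Let each of $y_1,\dots,y_K\in\mathbb R^D$ be supported on one of $B$ disjoint blocks, with $y_k$ supported on $S(k)$. Suppose the profiles $r_i=(y_{1,i},\dots,y_{K,i})$ satisfy $\|r_i\|\le2^{\ell-1}\tau$. There are a random tied embedding $P$ with $d$ slots and random vectors $w_k\in\operatorname{range}(P)$ such that $\mathbb Ew_k=y_k$ and*

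$$\mathbb E\|w_k\|^2\lesssim\|y_k\|^2+\frac{\sum_{i\in S(k)}(\|r_i\|^2+\tau^2)}{\log(1+d/(B\ell))}.$$

*Proof.* Let $\rho_i$ be the smallest of $\tau,2\tau,\dots,2^{\ell-1}\tau$ that is at least $\|r_i\|$. Then $\rho_i^2\le4\|r_i\|^2+\tau^2$. Append one coordinate to $r_i/\rho_i$ to obtain a unit vector $u_i\in\mathbb R^{K+1}$.

Classify the coordinates in the blocks by block and radius, giving $B\ell$ classes. If $B\ell\le d-1$, activate every class and set $s=\lfloor(d-1)/(B\ell)\rfloor$ and $\kappa=1$. Otherwise activate $d-1$ uniformly chosen classes and set $s=1$ and $\kappa=(d-1)/(B\ell)$. In both cases,

$$\kappa\log(2s)\gtrsim\log(1+d/(B\ell)).$$

Draw independent $z_1,\dots,z_s\sim\mathcal N(0,I_{K+1})$. Let $j(i)$ maximize $|\langle z_j,u_i\rangle|$, and let $\sigma_i$ be the sign of that inner product. Tie active coordinates with the same class and the same $j(i)$. Put all other coordinates in one further slot. Split slots until exactly $d$ are nonempty, which only enlarges the range.

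We have $\sigma_iz_{j(i)}=\zeta u_i+z^\perp$, where $\zeta$ is the largest of $s$ absolute standard Gaussians and $z^\perp$ is an independent standard Gaussian on $u_i^\perp$. With $\mu=\mathbb E\zeta$, the standard estimates give $\mu^2\asymp\mathbb E\zeta^2\asymp\log(2s)$. Define

$$w_{k,i}=\frac{\rho_i\sigma_iz_{j(i),k}}{\kappa\mu}$$

for active $i\in S(k)$, and $w_{k,i}=0$ otherwise. Since $\sigma_iw_{k,i}$ is constant on slots, $w_k\in\operatorname{range}(P)$. Also,

$$\mathbb Ew_{k,i}=y_{k,i},\qquad \mathbb Ew_{k,i}^2\lesssim\frac1\kappa\Big(y_{k,i}^2+\frac{\rho_i^2}{\log(2s)}\Big).$$

If $\kappa<1$, then $s=1$ and the second term absorbs the first. Summing over $S(k)$ proves the lemma. □

## B PROOF OF THE RETENTION GUARANTEE

### B.1 ONE BAND OF MAGNITUDES

**Lemma 2 (Retention of a block warm-up).** *There is a universal $C_1$ with the following property. Suppose that*

$$b\ge\frac{C_1(1+\log\alpha)}{p\alpha\gamma^4},\qquad\text{and either }b=1\text{ or }b\beta\le D.\tag{3}$$

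*If the band $I=\{i:\alpha\le8Dg_{k,i}^2<\beta\}$ satisfies $\sum_{i\in I}g_{k,i}^2\ge\gamma$, then the block warm-up gives*

$$\mathbb E\|P^\top g_k\|^2\gtrsim\gamma^2\min\Big\{\frac1b,\ \frac1K\log\Big(1+\frac d{b\log\beta}\Big)\Big\}.$$

*Proof.* We drop the index $k$.

**Step 1: a good feasible vector.** Put $W=b\|g_{I\cap S}\|^2$ and $\eta=\mathbb EW\in[\gamma,1]$. If $b=1$, then $W$ is constant. Otherwise $\operatorname{Var}W\le b\sum_{i\in I}g_i^4\le\eta$. The vector $y^*=\sqrt b\,g_{I\cap S}/(1+W)$ lies in $\mathcal K$, where the $\ell_1$ constraint follows from $|g_i|\le g_i^2\sqrt{8D/\alpha}$ on $I$. By Cauchy–Schwarz,

$$\sqrt b\,\mathbb E\langle y^*,g\rangle=\mathbb E\frac W{1+W}\ge\frac{\eta^2}{\mathbb E[W(1+W)]}\ge\frac\gamma3.$$

**Step 2: clipping and noise.** The optimality of $y$ gives

$$\langle y,g\rangle\ge\langle y^*,g\rangle-2\sup_{u\in\mathcal K}|\langle u,Y-g_S\rangle|.$$

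Clipping moves a vector $x_S$ by at most $\|x_S\|^2/(4C_{\rm w})$, and $\mathbb E\|x_S\|^2\le1/b$. Its contribution to the expected supremum is thus at most $\gamma/(24\sqrt b)$.

For a standard Gaussian $\xi$ on $S$ and $t\ge0$, we have $|\langle u,\xi\rangle|\le t\|u\|_1+\|(|\xi|-t)_+\|$ on $\mathcal K$, and $\mathbb E(|\xi_i|-t)_+^2\le e^{-t^2/2}$. Taking $t=\sqrt{2\log\alpha}$ bounds the contribution of the noise by

$$C_{\rm w}v\sqrt{D/(\alpha b)}\,\big(1+4\sqrt{\log\alpha}\big).$$

Since $v^2D\lesssim1/p$, Eq. 3 makes this at most $\gamma/(24\sqrt b)$ for large $C_1$. Hence $\mathbb E\langle y,g\rangle\ge\gamma/(6\sqrt b)$.

**Step 3: assignment.** At most $m=\lceil K/b\rceil$ clients share a block. Thus $\|r_i\|\le\tau\sqrt\beta$, $\sum_{i\in S}\|r_i\|^2\le m$ and $\tau^2\,\mathbb E|S|=m$. Apply Lemma 1 conditionally on the blocks and reports. Eq. 2 yields

$$\mathbb E\|P^\top g\|^2\gtrsim\gamma^2\min\Big\{\frac1b,\ \frac{\log(1+d/(B\ell))}{bm}\Big\},\qquad \ell\lesssim\log\beta .$$

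If $b\le K$, use $B=b$ and $bm\le2K$. If $b>K$, then $B=K$ and $m=1$, so the minimum is $\gtrsim\min\{1/b,\ d/(bK\ell)\}$. The claim then follows from $u\ge\log(1+u)$. □

### B.2 COMBINING THE BANDS

*Proof of the lower bound in Theorem 1.* A balanced partition with random signs gives $\mathbb E\|P^\top g_k\|^2\ge\|g_k\|^2/\lceil D/d\rceil\gtrsim d/D$. This also settles bounded $D$, so assume that $D$ exceeds a large universal constant.

We first check Eq. 3 at every scale. The quantity $(j+2)^8(1+\log\alpha_j)\alpha_j^{-1/3}$ is universally bounded, so a large $C_0$ gives the first condition. For the second, Eq. 1 gives $1/p\le\sqrt D$. Hence

$$b_0\beta_0\lesssim1/p+\sqrt{d/p}\lesssim D^{3/4}.$$

For $0<j<J$ we have $\alpha_j^{2/3}<C_0/p$, so

$$b_j\beta_j\le2(C_0/p)\,\alpha_j^{7/12}\le2(C_0/p)^{15/8}\lesssim D^{15/16}.$$

Both bounds are below $D$ for large $D$. Finally, $b_J=1$.

Let $\|g_k\|\ge1/2$. Coordinates with $8Dg_{k,i}^2<1$ carry energy at most $1/8$, and the bands cover all other coordinates. Some band $j$ therefore carries energy at least $\omega_j/8$. By Lemma 2,

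$$\mathbb E\|P^\top g_k\|^2\gtrsim\omega_j^3\min\Big\{\frac1{b_j},\ \frac1K\log\Big(1+\frac d{b_j\log\beta_j}\Big)\Big\}.$$

Write $x=pd$.

*Case 1: $j=J$.* The bound is $\gtrsim\min\{1,\ \log(1+d/\log D)/K\}$.

*Case 2: $j=0$.* Since $\log(1+x/\log(2+\sqrt x))\gtrsim\log(1+x)$, the bound is $\gtrsim\min\{p,\ \log(1+x)/K\}$.

*Case 3: $0<j<J$.* Here $1/b_j\gtrsim(5/4)^jp$ and $d/(b_j\log\beta_j)\gtrsim x\sqrt{\alpha_j}$. Moreover,

$$\log(1+x\sqrt{\alpha_j})\ge\min\{x,1\}\log\sqrt{\alpha_j}\gtrsim(5/4)^j\log(1+x).$$

Since $\omega_j^3(5/4)^j\gtrsim1$, the bound of Case 2 holds again.

Each case gives at least a constant multiple of the minimum in Theorem 1. □

## C LIMITS OF FEDERATED WARM-UPS

Suppose $X$ has independent entries with $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2/2}$ for all $\lambda$, as holds for centered entries in $[-1,1]$. If $U$ is fixed and has $r$ orthonormal columns, then

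$$\mathbb E\exp(\|U^\top X\|^2/4)\le2^{r/2}.\tag{4}$$

To see this, write the exponential as $\mathbb E_\xi\exp(\langle U\xi,X\rangle/\sqrt2)$ for a standard Gaussian $\xi$ and average over $X$ first.

### C.1 THE HARD DISTRIBUTION AND ITS LEAKAGE

Assume $p<1$ until Appendix C.4. Put $L=\log(1/\delta)$ and $m=\lceil L/(4\varepsilon)\rceil$. Split each client's records into $N=\lceil n/m\rceil$ groups of size at most $m$. Eq. 1 gives $N\le5n\varepsilon/L$, so $N^2L\le25pD$. By group privacy, changing one group is protected with parameters

$$\varepsilon'=m\varepsilon\le L/4+1,\qquad \delta'=ne^{m\varepsilon}\delta\le e/(nD^2).$$

Draw independent $\theta_k,\xi_{k,1},\dots,\xi_{k,N}\sim\mathcal N(0,I_D)$ for each client. Set $Z_{k,j}=\operatorname{sign}(\theta_k+\xi_{k,j})$, and let every record in group $j$ equal $Z_{k,j}/\sqrt D$. Let $X$ be the matrix with columns $X_k=\sqrt D\,g_k$.

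The entries of $X$ are independent, symmetric and bounded by one. Their conditional means given the $\theta_k$ are uniform on $[-1,1]$. Thus $\mathbb E\|g_k\|^2\ge1/3$, and $\|g_k\|\ge1/2$ with probability at least $1/9$. Every procedure therefore has retention at most

$$9\,\mathbb E\|P^\top X\|^2/(KD).\tag{5}$$

**Lemma 3 (High-probability leakage).** *There is $h$ with $\log D\le h\lesssim pD$ such that the following holds. For every $(\varepsilon,\delta)$-private output $T$, every $k$ and every measurable set $E$,*

$$\Pr[(X_k,T)\in E]\le e^h\Pr[(X_k',T)\in E]+O(1/D),$$

*where $X_k'$ is a copy of $X_k$ independent of $T$.*

*Proof.* Drop $k$, and treat the other clients' data as internal randomness. Let $\phi_j(t)$ be the density of $T$ given $(\theta,Z_1,\dots,Z_j)$, relative to the marginal law of $T$. These densities exist and are bounded because $Z=(Z_1,\dots,Z_N)$ takes finitely many values. The density $\phi_N$ does not depend on $\theta$, and it is the density of $(Z,T)$ relative to the product of the marginals. It therefore suffices to show that $\Pr[\phi_N(T)>e^h]\lesssim1/D$.

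**Step 1: the samples given $\theta$.** Averaging the privacy inequality gives $\int_A\phi_j\le e^{\varepsilon'}\int_A\phi_{j-1}+\delta'$ for every $A$. For $A=\{\phi_j>2e^{\varepsilon'}\phi_{j-1}\}$, this forces $\int_A\phi_j\le2\delta'$. Hence

$$\phi_N(T)\le(2e^{\varepsilon'})^N\phi_0(T)$$

except with probability $2N\delta'\lesssim1/D$.

**Step 2: the score of $\theta$.** Write $f_t(\theta)=\phi_0(t)$. For almost every $t$, this is a smooth positive function with Gaussian mean one. Differentiating the Gaussian density gives

$$\nabla\log f_T(\theta)=\sum_j\mathbb E[\xi_j\mid\theta,T].$$

Let $u_j(\theta,T)$ be a unit vector along the $j$-th summand. Then

$$V:=\|\nabla\log f_T(\theta)\|^2\le N\sum_j\mathbb E[\langle u_j,\xi_j\rangle^2\mid\theta,T].$$

Generating $T$ from a fresh copy of $\xi_j$ changes one group and makes $(\theta,T)$ independent of $\xi_j$. Therefore

$$\Pr[\langle u_j,\xi_j\rangle^2>4L]\le2e^{\varepsilon'-2L}+\delta'\lesssim D^{-2}.$$

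It follows that

$$\mathbb E(\langle u_j,\xi_j\rangle^2-4L)_+\le4D\cdot O(D^{-2})+\mathbb E(\|\xi_j\|^2-4D)_+\lesssim1/D,$$

where Eq. 4 bounds the last expectation. With $H=4N^2L$, we obtain $\mathbb E(V-H)_+\lesssim H/D$.

**Step 3: a tail recursion.** The Gaussian log-Sobolev inequality (Gross, 1975) states that

$$\operatorname{Ent}F:=\mathbb E[F\log(F/\mathbb EF)]\le2\,\mathbb E\|\nabla\sqrt F\|^2 .$$

Apply it to $F=(\sqrt{f_t}-e^{u/2})_+^2$ with $u>0$. The set $\{F>0\}$ has measure at most $e^{-u}$, so Jensen's inequality gives $\operatorname{Ent}F\ge u\,\mathbb EF$. Also, $F\ge f_t/4$ wherever $f_t>e^{u+2}$. Integrating over $t$ and writing $\Psi(u)=\Pr[f_T(\theta)>e^u]$, we get

$$\frac u4\Psi(u+2)\le\frac12\mathbb E\big[V\,\mathbf 1\{f_T(\theta)>e^u\}\big]\le\frac H2\big(\Psi(u)+O(1/D)\big).$$

For $u\ge4H$, this gives $\Psi(u+2)\le\Psi(u)/2+O(1/D)$. Iteration yields $\Psi(4H+2\lceil\log_2D\rceil)\lesssim1/D$. Together with Step 1, this proves the lemma for

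$$h=4H+2\lceil\log_2D\rceil+N(\varepsilon'+1)\lesssim N^2L\lesssim pD.\qquad\square$$

If $T$ determines $P$, Lemma 3 and Eq. 4 give

$$\Pr\big[\|P^\top X_k\|^2>8h+2d\big]\lesssim1/D.\tag{6}$$

Since $\|X_k\|^2\le D$, Eq. 5 yields

$$\mathcal R_{\rm fed}\le\mathcal R_{\rm cen}\lesssim d/D+p.\tag{7}$$

### C.2 AN INEQUALITY FOR PRODUCT MEASURES

For $r\in[-1,1]^K$, let $\mathbb E_r$ denote expectation over independent signs $\mathbf e_1,\dots,\mathbf e_K$ with means $r_1,\dots,r_K$. Fix a smooth function $\chi$ with $0\le\chi(t)\le t_+^2$ and $\chi(t)=t^2$ for $t\ge1$. For $a\ge1$, put $\psi(t)=\chi(|t|-a)$. Its derivatives of orders two to four are universally bounded. For a unit vector $z$, Hoeffding's inequality gives

$$\Pr\nolimits_0[\psi(\langle z,\mathbf e\rangle)>t]\le2e^{-a^2/2}e^{-t/2},\qquad t\ge0.\tag{8}$$

**Lemma 4 (Large means of product measures).** *Let $\|z\|=1$, and put $s=\langle z,r\rangle$, $Q=\sum_kz_k^2r_k^2$ and $F(r)=\mathbb E_r\psi(\langle z,\mathbf e\rangle)$. For a universal $C$,*

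$$(|s|-a-1)_+^2\le F(r)-F(0)+Ce^{-a^2/4}(s^2+Q).$$

The error term vanishes quadratically at $r=0$. This is what will put the factor $p$ inside the logarithm.

*Proof.* *Case 1: $|s|\ge1$.* The function $\psi$ dominates the convex function $(|t|-a-1)_+^2$, so $F(r)\ge(|s|-a-1)_+^2$. Eq. 8 gives $F(0)\le4e^{-a^2/2}\le4e^{-a^2/4}s^2$.

*Case 2: $|s|<1$.* The left side is zero, so it suffices to bound $|F(r)-F(0)|$. Since $F$ is multilinear and even,

$$F(r)-F(0)=\int_0^1(1-\lambda)\sum_{k\ne l}r_kr_l\,\partial_k\partial_lF(\lambda r)\,d\lambda .$$

Put $S=\langle z,\mathbf e\rangle$ and $\Delta_k=z_k(U_k-\mathbf e_k)$, with independent $U_k$ uniform on $[-1,1]$. Applying the identity $\frac12[\psi(x+z_k)-\psi(x-z_k)]=z_k\mathbb E\psi'(x+z_kU_k)$ in two coordinates gives

$$\partial_k\partial_lF(\lambda r)=z_kz_l\,\mathbb E_{\lambda r}\psi''(S+\Delta_k+\Delta_l).$$

Write $\psi''(S+\Delta_k+\Delta_l)=A+B_k+B_l+C_{kl}$, where $A=\psi''(S)$, $B_k=\psi''(S+\Delta_k)-A$, and $C_{kl}$ is the mixed second difference. Then

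$$|A|\lesssim1,\qquad|B_k|\lesssim|z_k|,\qquad|C_{kl}|\lesssim|z_kz_l|,$$

and all these terms vanish unless $|S|\ge a-4$.

The numbers $t_k=z_kr_k$ satisfy $\sum t_k=s$, $\sum t_k^2=Q$ and $\sum|t_kz_k|\le\sqrt Q$. Hence

$$\sum_{k\ne l}t_kt_l(A+B_k+B_l+C_{kl})=A(s^2-Q)+2s\sum_kt_kB_k-2\sum_kt_k^2B_k+\sum_{k\ne l}t_kt_lC_{kl}$$

has absolute value $\lesssim(s^2+Q)\mathbf 1\{|S|\ge a-4\}$. Finally, $|\mathbb E_{\lambda r}S|<1$. Hoeffding's inequality bounds the probability that $|S|\ge a-4$ by $2e^{-(a-5)_+^2/2}\lesssim e^{-a^2/4}$. □

### C.3 THE EFFECTIVE NUMBER OF SLOTS

**Lemma 5 (Slot bound).** *If $p<1$, then $\mathcal R_{\rm fed}\lesssim d/D+\log(1+pd)/K$.*

*Proof.* By Eq. 7, we may assume $d\le pD$. Eq. 1 also gives $K\le\sqrt{KD}\le pD$.

Let $T$ be the transcript. Its likelihood is a product of one factor per client, so the columns of $X$ remain independent given $T$. This is the rectangle property of protocols (see Bar-Yossef et al., 2004).

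**Step 1: reduction to a posterior mean.** For the analysis only, reveal the vectors $c_k\in\mathbb Z^d$ obtained by rounding the entries of $P^\top X_k$ to the nearest integers. Put $T'=(T,c_1,\dots,c_K)$ and $M=\mathbb E[X\mid T']$. The columns of $X$ are still independent given $T'$, and $M_k=\mathbb E[X_k\mid T,c_k]$. Both $P^\top X_k$ and $P^\top M_k$ lie within $1/2$ of $c_k$ in every entry. Thus

$$\|P^\top X\|^2\le2dK+2\|P^\top M\|^2.\tag{9}$$

**Step 2: no column of $M$ is long.** We have $\|c_k\|\le2\|P^\top X_k\|$. By Eq. 6, $\|c_k\|^2\le R:=32h+8d$ except with probability $O(1/D)$. The number of integer vectors in this ball is at most $e^R(\sum_{j\in\mathbb Z}e^{-j^2})^d\le e^{R+d}$.

Let $u_k(T,c)$ be a unit vector along $\mathbb E[X_k\mid T,c_k=c]$, chosen arbitrarily where that is zero or undefined. For the independent copy $X_k'$, a union bound gives

$$\Pr\Big[\max_{\|c\|^2\le R}\langle u_k(T,c),X_k'\rangle^2>2(R+d+2h)\Big]\le2e^{-2h}.$$

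By Lemma 3, $\langle u_k(T,c_k),X_k\rangle^2\lesssim pD$ except with probability $O(1/D)$. This quantity never exceeds $D$. Conditional Jensen now gives

$$\mathbb E\max_k\|M_k\|^2\le\mathbb E\max_k\langle u_k(T,c_k),X_k\rangle^2\lesssim pD+K\lesssim pD.\tag{10}$$

**Step 3: few rows of $M$ are large in any direction.** Round the entries of $X$ independently and without bias to signs. The resulting matrix is uniformly distributed. Given $T'$, its $i$-th row has independent entries, and its mean is the $i$-th row $r_i$ of $M$.

Let $\mathcal Z$ be a $1/2$-net of the unit sphere of $\mathbb R^K$ with at most $5^K$ points. Suppose that functions $U_z\ge0$ on $\{\pm1\}^K$ satisfy $\Pr_0[U_z>t]\le2\eta^2e^{-t/2}$. Then $\mathbb E_0U_z^j\le2\eta^22^jj!$ for $j\ge1$, so

$$\log\mathbb E_0e^{\lambda(U_z-\mathbb E_0U_z)}\le16\eta^2\lambda^2,\qquad0<\lambda\le1/4 .$$

Apply conditional Jensen, and then the exponential maximal inequality to the $D$ independent rounded rows:

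$$\mathbb E\max_{z\in\mathcal Z}\sum_i(\mathbb E_{r_i}U_z-\mathbb E_0U_z)\le\inf_{0<\lambda\le1/4}\Big(\frac{K\log5}\lambda+16D\eta^2\lambda\Big)\lesssim\eta\sqrt{KD}+K.\tag{11}$$

Put $Q_i(z)=\sum_kz_k^2r_{i,k}^2$, so that $\sum_iQ_i(z)\le\max_k\|M_k\|^2$. First take $U_z=\langle z,\mathbf e\rangle^2$ and $\eta=1$. The summand in Eq. 11 is then $\langle z,r_i\rangle^2-Q_i(z)$, and Eq. 10 gives

$$\mathbb E\max_{z\in\mathcal Z}\sum_i\langle z,r_i\rangle^2\lesssim pD.\tag{12}$$

Next take $U_z=\psi(\langle z,\mathbf e\rangle)$, for which Eq. 8 allows $\eta=e^{-a^2/4}$. Summing Lemma 4 over the rows and using Eqs. 10–12 gives

$$\mathbb E\max_{z\in\mathcal Z}\sum_i(|\langle z,r_i\rangle|-a-1)_+^2\lesssim e^{-a^2/4}pD+K.\tag{13}$$

**Step 4: summing over slots.** For each slot, choose $z_j\in\mathcal Z$ whose inner product with $\sum_{i\in G_j}\sigma_ir_i$ is at least half the norm of that sum. By Cauchy–Schwarz,

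$$\|P^\top M\|^2\le4\sum_{j=1}^d\sum_{i\in G_j}\langle z_j,r_i\rangle^2.$$

If $pd\le1$, Eq. 12 gives $\mathbb E\|P^\top M\|^2\lesssim dpD\lesssim D\log(1+pd)$.

If $pd>1$, take $a=2\sqrt{\log(epd)}$ and use $s^2\le2(a+1)^2+2(|s|-a-1)_+^2$. Eq. 13 gives

$$\mathbb E\|P^\top M\|^2\lesssim a^2D+d\,(e^{-a^2/4}pD+K)\lesssim D\log(1+pd)+dK.$$

Eqs. 9 and 5 finish the proof in both cases. □

### C.4 GRADIENTS WITH MANY SCALES

**Lemma 6 (Scale bound).** *If $K\le\sqrt D$ and $2\le d\le D$, there is $\Gamma\in\mathbb R^{D\times K}$ with unit columns such that every tied embedding with $d$ slots satisfies*

$$\|P^\top\Gamma\|^2\lesssim dK/D+\log(1+d/\log D).$$

*Proof.* Let $\varphi(w)=w\log(e/w)$, which is increasing and concave on $[0,1]$. For every $N$, there is $E\in\{\pm1\}^{N\times K}$ whose rows satisfy

$$\Big\|\sum_{i\in A}\sigma_iE_i\Big\|^2\lesssim|A|\,\big(K+N\varphi(|A|/N)\big)\tag{14}$$

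for all sets $A$ and all signs. Indeed, take $E$ uniformly at random. There are at most $(2eN/a)^a$ signed sets of size $a$. By Eq. 4, the probability that the left side exceeds $4a\,(K+a\log(2eN/a)+a)$ for any of them is at most $e^{-a}$. These probabilities sum to less than one.

*Case 1: $d\ge D^{1/8}$.* Take $N=D$ and $\Gamma=E/\sqrt D$. Concavity gives $\|P^\top\Gamma\|^2\lesssim dK/D+\log(ed)$. In this range, $\log(ed)\lesssim\log(1+d/\log D)$.

*Case 2: $d<D^{1/8}$.* Take disjoint sets of coordinates of sizes $N_t=2^t\lceil D^{3/4}\rceil$ for $0\le t<\Lambda$, with $\Lambda$ as large as possible. Then $\Lambda\asymp\log D$. On set $t$, use a matrix from Eq. 14 divided by $\sqrt{\Lambda N_t}$. Set all other rows to zero.

Fix a slot $G_j$. Let $w_t$ be the fraction of set $t$ that it contains, and put $x_t=|G_j|/N_t$ and $W_j=\min\{1,\sum_tw_t\}$. Then $w_t\le\min\{x_t,W_j\}$. By Eq. 14, row $j$ of $P^\top\Gamma$ has norm

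$$\lesssim\Lambda^{-1/2}\sum_t\Big(\sqrt{K/N_t}+\sqrt{w_t\varphi(w_t)/x_t}\Big).$$

The first terms sum to $O(D^{-1/8})$. For the second terms,

$$\frac{w_t\varphi(w_t)}{x_t}\le\begin{cases}(W_j/x_t)\,\varphi(W_j),&x_t\ge W_j,\\ \varphi(x_t)\lesssim\sqrt{x_t/W_j}\,\varphi(W_j),&x_t<W_j.\end{cases}$$

The $x_t$ form a geometric sequence, so the second terms sum to $O(\sqrt{\varphi(W_j)})$. Since $\sum_jW_j\le\Lambda$, concavity gives

$$\|P^\top\Gamma\|^2\lesssim\frac d\Lambda\Big(D^{-1/4}+\varphi(\min\{1,\Lambda/d\})\Big)\lesssim\log(1+d/\Lambda).\qquad\square$$

*Proof of the upper bound in Theorem 1.* Let every record of client $k$ equal column $k$ of $\Gamma$. Then

$$\mathcal R_{\rm fed}\le\mathcal R_{\rm cen}\lesssim\frac dD+\frac1K\log\Big(1+\frac d{\log D}\Big).\tag{15}$$

For $p=1$, combine this with $\mathcal R_{\rm fed}\le1$. For $p<1$, combine it with Eq. 7, Lemma 5 and the inequality $\min\{pd,\ d/\log D\}\le2d/(1/p+\log D)$. □

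## D DENSE AND CENTRAL WARM-UPS

*Proof of Theorem 2.* When $d\ge\log^2D$, we have $\log(1+d/\log D)\asymp\log d$. The federated rate then follows from Theorem 1. The central upper bound follows from Eqs. 7 and 15, since Eq. 7 is trivial for $p=1$. In both remaining lower bounds, mixing with random signs supplies the term $d/D$.

For any reports $y_1,y_2,\dots$, apply Lemma 1 with one block, $\tau^2=\sum_l\|y_l\|^2/D$ and $\ell=1+\lceil\log_2\sqrt D\rceil$. Conditionally on the reports, it gives

$$\mathbb E\|w_k\|^2\lesssim\|y_k\|^2+\frac{\sum_l\|y_l\|^2}{\log d}.\tag{16}$$

**Dense lower bound.** Use the releases themselves as reports. Then $\mathbb Ey_k=g_k$ and $\mathbb E\|y_k\|^2\lesssim1/p$. Eqs. 2 and 16 give retention $\gtrsim p/(1+K/\log d)$.

**Dense upper bound.** Let $X$ be a uniform sign matrix, and let all records of client $k$ equal $X_k/\sqrt D$. After rescaling, the server observes $Y=X+\nu\Xi$, where $\Xi$ is standard Gaussian and $\nu^2=v^2D$. Given $Y$, the entries of $X$ are independent, with variance at most one and mean $M_{ik}=\tanh(Y_{ik}/\nu^2)$. Therefore

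$$\mathbb E\|P^\top X\|^2\le dK+\mathbb E\|P^\top M\|^2.$$

The entries of $M$ are independent and symmetric, and $|M_{ik}|\le\min\{1,|Y_{ik}|/\nu^2\}$. They are thus sub-Gaussian with variance proxy $O(p)$. There are at most $(2d)^D$ tied embeddings, so Eq. 4 gives

$$\mathbb E\max_P\|P^\top M\|^2\lesssim p\,\big(dK+D\log(2d)\big).$$

We also have $\mathbb E\|P^\top M\|^2\le\mathbb E\|M\|^2\lesssim pDK$. Dividing by $DK$ proves the bound.

**Central lower bound.** Put $q=\lceil1/p\rceil$ and split the clients into $\lceil K/q\rceil$ groups of size at most $q$. Draw independent public signs $s_k$. For each group $A$, release

$$y_A=\sum_{k\in A}s_kg_k+\mathcal N(0,v^2I_D).$$

One record changes one sum by at most $2/n$, so the releases are jointly private. We have $\mathbb E\|y_A\|^2\lesssim1/p$, and $\mathbb E[s_ky_A]=g_k$ for $k\in A$. By Eq. 16, the vector $s_kw_A\in\operatorname{range}(P)$ has mean $g_k$ and second moment

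$$\mathbb E\|w_A\|^2\lesssim\frac1p\Big(1+\frac{\lceil K/q\rceil}{\log d}\Big)\lesssim\frac1p+\frac K{\log d}.$$

Eq. 2 gives retention $\gtrsim\min\{p,\ (\log d)/K\}$. □
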